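\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\sD}{\mathsf D}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}[2]{\operatorname{D}(#1\,\|\,#2)}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{How Sharp is the Overlap Condition for the All-or-Nothing Phenomenon?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niles-Weed and Zadik proved that a uniform prior on finitely many unit vectors, observed in Gaussian noise, exhibits the all-or-nothing phenomenon whenever the rate function of its overlap lies above the curve $2t/(1+t)$. We ask whether this curve is optimal, and show that it is optimal to first order at its two endpoints and \emph{nowhere else}. For a nonnegative $C^2$ function $\varphi$ on $[0,1]$, a positive multiple of $\varphi$ can be subtracted from the curve if and only if $\varphi$ and $\varphi'$ vanish at both $0$ and $1$. We also place their condition at the first level of a hierarchy, $r(t^k)\ge (k+1)t/(k+t)$. It follows that at any single point the curve can be brought arbitrarily close to the diagonal, and no lower. Our positive results assume nothing about the prior beyond its overlaps, and they also improve Chatterjee's criterion for a Gaussian field to be extremal.
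\end{abstract}

\section{Introduction}
In many high-dimensional estimation problems, the best achievable error changes abruptly with the signal-to-noise ratio (SNR). The most extreme behavior of this kind is the \emph{all-or-nothing phenomenon}, in which the error falls from its trivial value to zero at a single threshold. It occurs in sparse regression \cite{RXZ19}, sparse PCA \cite{BMR20,NWZ20} and planted subgraph models \cite{MNS23,HL26}.

For Gaussian noise, Niles-Weed and Zadik \cite{NWZ20} found an explanation that uses only the geometry of pairs of signals. Let $X,X'$ be independent and uniform on a set of $M$ unit vectors, and suppose that
\[
\PP[\ip{X}{X'}\ge t]\le M^{-r(t)+o(1)}\qquad\text{for all } t\in(0,1].
\]
They proved that the phenomenon occurs, at SNR $2\log M$, as soon as $r$ lies above
\[
r_0(t)=\frac{2t}{1+t}.
\]
The same curve arises in the study of spiked tensors \cite{PWB20} and of maxima of Gaussian fields \cite{Cha08}. In each case it comes from the probability that two correlated Gaussians are both large, and so it marks the point where a second moment computation stops working. Our aim is to find out whether it also marks a point where the phenomenon can fail.

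\subsection{Contribution}
Call a function $r$ \emph{sufficient} if the tail bound above implies the all-or-nothing phenomenon. We prove the following.
\begin{itemize}
\item The requirement $r(t)\ge r_0(t)$ may be replaced, at each $t$ separately, by $r(t^k)\ge (k+1)t/(k+t)$ for any integer $k\ge1$. As a consequence, the pointwise infimum of the sufficient rate functions is the diagonal $r(t)=t$.
\item The curve can be lowered at all interior points at once: $r_0(t)-c\,t^2(1-t)^2$ is sufficient for an absolute constant $c>0$.
\item The slopes $r_0'(0)=2$ and $r_0'(1)=1/2$ cannot be improved. Together with the previous result, this determines exactly the smooth directions in which $r_0$ can be lowered. It also shows that $t^{1/d}$, the rate function of sparse $d$-tensors, is sufficient for real $d$ exactly when $d\ge2$.
\end{itemize}
Routine arguments are collected in the appendix.

\subsection{Comparison with previous work}
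\paragraph{\cite{NWZ20}, \cite{PWB20} and \cite{CPSB21}}
The proof that $r_0$ is sufficient uses a conditional second moment method, following Perry, Wein and Bandeira \cite{PWB20} and Banks et al.\ \cite{BMV18}. Corinzia et al.\ \cite{CPSB21} give a quantitative version with the same curve. We know of no earlier improvement of the curve that is valid for all priors. We use the Kullback--Leibler characterization from \cite{NWZ20}, but replace the second moment by entropy inequalities among several signals.

\paragraph{\cite{MNS23} and \cite{HL26}}
For planted subgraphs, Mossel et al.\ \cite{MNS23} use an overlap condition of diagonal type. Hou and Liu \cite{HL26} show that a uniform version of $r(t)\ge t$ gives the phenomenon in Gaussian noise when the signals are indicator vectors of sparse graphs. These results use the combinatorial form of the signal. Theorem~\ref{thm:ends} shows that some such assumption is needed.

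\paragraph{\cite{Cha08} and \cite{CDD13}}
A centered Gaussian field with $M$ coordinates of unit variance is \emph{extremal} if its expected maximum is $(1+o(1))\sqrt{2\log M}$. Chatterjee \cite[Section 5]{Cha08} showed that this holds if the correlations satisfy $\sum_{i,j}M^{-2/(1+\rho_{ij})}\le M^{o(1)}$, which is again the condition $r\ge r_0$. Chatterjee, Dembo and Ding \cite{CDD13} ask for a characterization of extremality. We do not give one, but we weaken the sufficient condition.

\medskip
Our tools are borrowed. We use the I-MMSE relation \cite{GSV05}, Talagrand's transportation inequality \cite{Tal96}, and the device of adjoining a conditionally independent copy of a random variable, which is familiar from the non-Shannon inequalities of Zhang and Yeung \cite{ZY98}. Perturbing the SNR to make an overlap concentrate is standard in the study of spiked models. The counterexamples rest on the eigenvalue transition for spiked matrices and on the classical accuracy of the union bound for binary codes at high SNR.

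\section{Main Results}
\subsection{General framework: sufficient rate functions}
Let $\mathrm P_N$ be uniform on a set of $M=M_N\to\infty$ unit vectors in $\RR^N$. We observe
\[
Y=\sqrt\lambda\,X+Z,\qquad X\sim \mathrm P_N,\quad Z\sim\mathcal N(0,I_N),
\]
with $X$ and $Z$ independent. Write $\mathrm Q_\lambda$ for the law of $Y$, $|\cdot|$ for the Euclidean norm, and $\MMSE(\lambda)=\E|X-\E[X|Y]|^2$. The \emph{all-or-nothing phenomenon} holds if $\MMSE(2\beta\log M)$ tends to $1$ for each $\beta<1$ and to $0$ for each $\beta>1$.

\begin{definition}
Let $r:[0,1]\to\RR$. The sequence $\{\mathrm P_N\}$ has \emph{overlap rate function} $r$ if
\[
\limsup_{N\to\infty}\frac{1}{\log M}\log \mathrm P_N^{\otimes2}[\ip{X}{X'}\ge t]\le -r(t)\qquad\text{for all } t\in(0,1].
\]
We call $r$ \emph{sufficient} if every such sequence exhibits the all-or-nothing phenomenon. We call $r$ \emph{regular} if it is continuous and nondecreasing with $r(0)=0$ and $r(1)=1$. Regular functions are extended by zero to negative arguments.
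\end{definition}

A function lying above a sufficient function is sufficient. We use the following criterion \cite[Theorem 1]{NWZ20}. If $\{\mathrm P_N\}$ has a regular overlap rate function, then the all-or-nothing phenomenon is equivalent to
\begin{equation}\label{eq:KL}
\kl{\mathrm Q_{2\log M}}{\mathrm Q_0}=o(\log M),
\end{equation}
and if \eqref{eq:KL} fails, there is no all-or-nothing transition at any other SNR either. Every prior to which we apply this criterion has a regular overlap rate function.

\subsection{Main results: where the curve can be lowered}
Our first result lets a surplus at small overlaps pay for a deficit at larger ones.

\begin{theorem}\label{thm:hier}
Let $r$ be regular. Suppose that for every $t\in(0,1)$ there is an integer $k\ge1$ with
\begin{equation}\label{eq:hier}
r(t^k)\ge\frac{(k+1)\,t}{k+t}.
\end{equation}
Then $r$ is sufficient.
\end{theorem}

Taking $k=1$ throughout gives \cite[Theorem 2]{NWZ20}. As $k\to\infty$, the right side of \eqref{eq:hier} decreases to $t$, and this limit is sharp.

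\begin{corollary}\label{cor:inf}
For every $t_0\in(0,1)$, we have $\inf\{r(t_0): r\text{ regular and sufficient}\}=t_0$.
\end{corollary}

Theorem~\ref{thm:hier} lowers the curve in one place by raising it in another. Our second result, which is the harder one, shows that no compensation is needed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that
\[
r(t)=\frac{2t}{1+t}-c\,t^2(1-t)^2
\]
is sufficient.
\end{theorem}

The tangent lines to $r_0$ at its endpoints are $2t$ and $1-(1-t)/2$. Neither can be tilted downward.

\begin{theorem}\label{thm:ends}
For $1<b<2$, neither $\min\{bt,1\}$ nor $1-(1-t)/b$ is sufficient.
\end{theorem}

In particular the diagonal is not sufficient, so by Corollary~\ref{cor:inf} there is no smallest regular sufficient function. Theorems~\ref{thm:lower} and~\ref{thm:ends} combine to answer our question.

\begin{theorem}\label{thm:class}
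Let $\varphi\in C^2[0,1]$ be nonnegative. Then $r_0-\ep\varphi$ is sufficient for some $\ep>0$ if and only if
\[
\varphi(0)=\varphi'(0)=\varphi(1)=\varphi'(1)=0.
\]
\end{theorem}

\subsection{Applications: tensor order and extremal fields}
The sparse $d$-tensor priors of \cite{NWZ20} have overlap rate function $t^{1/d}$, and the theorem proved there assumes $d\ge2$. For arguments based on the rate function alone, this boundary is exact even among real exponents.

\begin{corollary}\label{cor:power}
For real $d>0$, the function $t^{1/d}$ is sufficient if and only if $d\ge2$.
\end{corollary}

We also obtain extremality beyond the reach of Chatterjee's criterion.

\begin{corollary}\label{cor:field}
Let $r$ be as in Theorem~\ref{thm:hier} or Theorem~\ref{thm:lower}. Consider centered Gaussian fields $(g_i)_{i\le M}$, with $M\to\infty$, whose coordinates are distinct and have unit variance. Suppose that for each $t\in(0,1]$, at most $M^{2-r(t)+o(1)}$ pairs have correlation at least $t$. Then $\E\max_i g_i=(1+o(1))\sqrt{2\log M}$.
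\end{corollary}

\section{Proof of Theorem \ref{thm:hier}: Resampling from the posterior}\label{sec:hier}
We first fix a normalization for this section and the next. Write $\lambda=2L$, where $L\ge\log M$, and divide the observation by $\sqrt\lambda$. It becomes $X+G$ with $G\sim\gamma=\mathcal N(0,I_N/2L)$, and we call its law $Q$. Set
\[
\ell(y)=\frac1L\log\frac{dQ}{d\gamma}(y)=\frac1L\log\frac1M\sum_x e^{L(2\ip{x}{y}-1)}.
\]
This function is $2$-Lipschitz, and the posterior is
\begin{equation}\label{eq:post}
\pi(x|y)=M^{-1}e^{L(2\ip{x}{y}-1-\ell(y))}.
\end{equation}
We write $\sH$ and $\sI$ for entropy and mutual information \emph{divided by $L$}. Thus $\sH(X)\le1$ for every random element $X$ of the support. For a random vector $Y$, put
\[
\sD(Y|U)=L^{-1}\,\E\,\kl{\Law(Y|U)}{\gamma},
\]
omitting $U$ when it is constant. The variables $T,U,V$ always take finitely many values. In expressions such as $\sI(T;V+G|U)$, the noise $G\sim\gamma$ is independent of them unless we say otherwise. Finally, $\|V\|_2^2=\E|V|^2$.

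If $\sD(Y|U)$ is finite and the vector $w$ is a function of $(T,U)$, the chain rule gives
\begin{equation}\label{eq:basic}
0\le \sD(Y-w|T,U)=\sI(T;Y|U)+\sD(Y|U)-2\E\ip{w}{Y}+\E|w|^2.
\end{equation}
In particular,
\begin{equation}\label{eq:ID}
\sI(V;V+G|U)+\sD(V+G|U)=\E|V|^2.
\end{equation}
By the I-MMSE relation and the monotonicity of the MMSE, the divergence is a convex function of the SNR that vanishes at zero. Hence
\begin{equation}\label{eq:convex}
\sD(\alpha V+G|U)\le\alpha^2\,\sD(V+G|U),\qquad 0\le\alpha\le1.
\end{equation}
Talagrand's inequality \cite{Tal96} states that $W_2(\nu,\gamma)^2\le\kl{\nu}{\gamma}/L$, where $W_2$ is the quadratic Wasserstein distance. So from $(Y,U)$ and fresh randomness we can generate $G\sim\gamma$, independent of $U$, with
\begin{equation}\label{eq:T2}
\|Y-G\|_2^2\le\sD(Y|U).
\end{equation}

If the phenomenon fails, we can isolate a single overlap responsible for the failure. The following is proved in the appendix.

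\begin{proposition}\label{prop:local}
Suppose that \eqref{eq:KL} fails. Along a subsequence, there are $L\ge\log M$ with $L/\log M\to1$, constants $t\in[0,1]$ and $\delta>0$, and sets $B\subset\RR^N$ with
\[
Q(B)\ge1/L,\qquad \sup_{y\in B}|\ell(y)-\delta|=o(1),
\]
such that the following holds. Draw $Y$ from $Q$ conditioned on $B$, and then draw $X,X'$ independently from $\pi(\cdot|Y)$. Then
\[
\E|\ip{X}{X'}-t|=o(1),\qquad \E\ip{X}{Y}=1+o(1),\qquad \sD(Y)=\delta+o(1).
\]
\end{proposition}

\begin{proposition}\label{prop:chain}
In the setting of Proposition~\ref{prop:local}, let $r$ be a regular overlap rate function of $\{\mathrm P_N\}$. Then for every $k\ge1$,
\[
r(t^k)+\delta\le\frac{(k+1)\,t}{k+t}.
\]
\end{proposition}

Since $\delta>0$, this contradicts \eqref{eq:hier} when $0<t<1$. The case $k=1$ rules out $t\in\{0,1\}$. Theorem~\ref{thm:hier} follows, and it remains to prove the proposition.

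\begin{proof}[Proof of Proposition~\ref{prop:chain}]
\emph{Step 1: the chain.} Let $\PP_1$ be the law of the Markov chain
\[
X_0,\ Y_0,\ X_1,\ Y_1,\ \dots,\ X_k
\]
in which each $(X_j,Y_j,X_{j+1})$ is distributed as the triple $(X,Y,X')$ of Proposition~\ref{prop:local}. As $X$ and $X'$ are conditionally i.i.d., the transition operator from $X_j$ to $X_{j+1}$ is self-adjoint and positive semidefinite. The spectral theorem gives a probability measure on $[0,1]$ whose $j$th moment is $\E\ip{X_0}{X_j}$. By Jensen's inequality, $\E\ip{X_0}{X_k}\ge t^k-o(1)$.

Fix $\ep\in(0,1)$. For large $N$, the event $\ip{X_0}{X_k}\ge t^k-\ep$ has probability at least $\ep/3$. Let $\PP_2$ be $\PP_1$ conditioned on this event.

We compare $\PP_2$ with the law $\PP_0$ under which $X_0$ is uniform, $Y_j$ is $X_j$ plus fresh noise, and $X_{j+1}\sim\pi(\cdot|Y_j)$. With $p(x)=\gamma(B-x)$,
\[
\frac{d\PP_1}{d\PP_0}=\frac{p(X_0)}{Q(B)}\prod_{j<k}\frac{\mathbf 1_B(Y_j)}{p(X_j)}.
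\]
Under $\PP_1$, the nonnegative variable $\log(1/p(X_j))$ has mean at most $\log(1/Q(B))\le\log L$, by Jensen's inequality. Since $\PP_2\le(3/\ep)\PP_1$, we obtain
\begin{equation}\label{eq:close}
\kl{\PP_2}{\PP_0}=O(\log L)=o(L).
\end{equation}

From now on we work under $\PP_2$. Applying the chain rule to marginals in \eqref{eq:close} gives
\[
\sH(X_0)=1-o(1),\qquad \sD(Y_j-X_j|X_0,X_j)=o(1),\qquad \sD(Y_j-X_{j+1}|X_{j+1})=o(1).
\]
The last relation and \eqref{eq:T2} give $\E\ip{X_{j+1}}{Y_j}=1+o(1)$. We also still have $\E\ip{X_j}{X_{j+1}}=t+o(1)$ and $\ell(Y_j)=\delta+o(1)$. Using \eqref{eq:close} once more, and then \eqref{eq:post},
\begin{equation}\label{eq:postent}
\sH(X_{j+1}|X_0,X_j,Y_j)=-L^{-1}\E\log\pi(X_{j+1}|Y_j)-o(1)=\delta+o(1).
\end{equation}

\emph{Step 2: a recursion.} Define
\[
a_j=\sD(X_j+G|X_0),\qquad b_j=1+\delta-\sH(X_j|X_0).
\]
Fix $j<k$. By \eqref{eq:T2}, we can generate $G\sim\gamma$ from $(X_0,X_j,Y_j)$ and fresh randomness so that it is independent of $(X_0,X_j)$ and $\|X_j+G-Y_j\|_2=o(1)$. This $G$ is correlated with $X_{j+1}$, with $\E\ip{X_{j+1}}{G}=1-t+o(1)$.

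Data processing and the Lipschitz property of $\ell$ give
\begin{equation}\label{eq:ab}
a_j=L^{-1}\E\,\kl{\Law(X_j+G|X_0)}{Q}+\E\,\ell(X_j+G)\le b_j+o(1).
\end{equation}
For $\alpha\in[0,1]$, equation \eqref{eq:postent} gives
\[
\sI(X_{j+1};\alpha X_j+G|X_0)\le \sH(X_{j+1}|X_0)-\delta+o(1)=1-b_{j+1}+o(1).
\]
Apply \eqref{eq:basic} with $Y=\alpha X_j+G$, $T=X_{j+1}$, $U=X_0$ and $w=(1-t+\alpha t)X_{j+1}$. Together with \eqref{eq:convex}, this yields
\begin{equation}\label{eq:rec}
b_{j+1}\le 1-(1-t+\alpha t)^2+\alpha^2a_j+o(1).
\end{equation}

\emph{Step 3: solving it.} Put $A_0=1$ and $A_j=(j+1)t/(j+t)$ for $j\ge1$. With $\alpha=(j+t)/(j+1+t)$,
\[
1-(1-t+\alpha t)^2+\alpha^2A_j=\frac{2(j+1)t+t^2+(j+1)t(j+t)}{(j+1+t)^2}=A_{j+1}.
\]
Since $a_0=1$, induction using \eqref{eq:ab} and \eqref{eq:rec} gives $b_k\le A_k+o(1)$. By Lemma~\ref{lem:count},
\[
r(t^k-\ep)\le2-\sH(X_0,X_k)+o(1)=b_k-\delta+o(1)\le A_k-\delta+o(1).
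\]
Let $N\to\infty$ and then $\ep\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: Ruling out near-equality}\label{sec:lower}
If the phenomenon fails for a prior whose rate function is only slightly below $r_0$, then Proposition~\ref{prop:chain} with $k=1$ is almost an equality. We describe this situation as follows.

\begin{definition}
Let $X,X'$ be random elements of the support and let $Y$ be a random vector. For $t\in(0,1)$ and $\eta\ge0$, the triple is a \emph{$(t,\eta)$-tie} if
\begin{gather*}
\E\ip{X}{Y}\ge1-\eta,\qquad \E\ip{X'}{Y}\ge1-\eta,\qquad \E\ip{X}{X'}\le t+\eta,\\
\sD(Y)\le\eta,\qquad \sH(X,X')\le\frac{2}{1+t}+\eta.
\end{gather*}
\end{definition}

In a tie, the vector $(X'-tX)/(1+t)$ turns out to be almost invisible in the noise, even to an observer who knows $X$. We measure visibility by
\[
\omega(V|U)=\big(\E\,W_2(\Law(V+G|U),\gamma)^2\big)^{1/2}.
\]
Unlike the divergence, this quantity is subadditive, so many nearly invisible vectors can be hidden in the same noise. The next lemma is proved in the appendix.

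\begin{lemma}\label{lem:omega}
The following hold.
\begin{enumerate}
\item[(a)] $\omega(V|U)^2\le\sD(V+G|U)$.
\item[(b)] $\omega(V|U)\le\omega(V|U,T)$, with equality if $V$ and $T$ are independent given $U$.
\item[(c)] $\omega(V+V'|U)\le\omega(V|U)+\omega(V'|U,V)$, and $\omega(\alpha V)\le\omega(V)$ for $0\le\alpha\le1$.
\item[(d)] $\|\E[V|U]\|_2\le\omega(V|U)$. If $w$ is a unit vector determined by $U$, then $\|\ip{w}{V}\|_2\le\omega(V|U)+\sqrt{2/L}$.
\item[(e)] If $w$ is a function of $T$ and $0<\alpha<1$, then
\[
\sI(T;V+G)\ge \sI(T;\alpha V+G)\ge\alpha^2\big(2\E\ip{w}{V}-\E|w|^2\big)-\frac{\omega(V)^2}{1-\alpha^2}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tie}
In a $(t,\eta)$-tie, put $W=(X'-tX)/(1+t)$. Then
\[
\sH(X)\ge1-3\eta,\qquad \sI(X;X')\le\frac{2t}{1+t}+7\eta,\qquad \omega(X)\le3\sqrt\eta,\qquad \omega(W|X)\le5\sqrt\eta.
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:basic} with $T=w=X$, and then with $T=(X,X')$ and $w=X+W=(X+X')/(1+t)$. Bounding mutual information by entropy gives
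\begin{align*}
0&\le\sD(Y-X|X)\le\sH(X)-1+3\eta\le3\eta,\\
0&\le\sD(Y-X-W|X,X')\le\sH(X,X')-\frac2{1+t}+7\eta\le8\eta.
\end{align*}
The first two claims follow, since $\sI(X;X')\le2-\sH(X,X')$.

By \eqref{eq:T2}, the law of $Y$ is within $W_2$-distance $\sqrt{3\eta}$ of the law of $X+G$ and within $\sqrt\eta$ of $\gamma$. Likewise, in mean square over $X$, the conditional law of $Y-X$ is within $\sqrt{8\eta}$ of that of $W+G$ and within $\sqrt{3\eta}$ of $\gamma$. The triangle inequality gives the last two claims.
\end{proof}

The main step is to exclude ties at small overlap. It makes no use of the rate function.

\begin{proposition}\label{prop:notie}
There is an absolute constant $\kappa\in(0,1/2)$ such that no $(t,\eta)$-tie has $t\le\kappa$ and $\eta\le\kappa t^2$, whatever the support and the value of $L\ge\log M$.
\end{proposition}

The proof attaches about $1/(2t)$ conditionally independent neighbors to $X$ and then resamples $X$ given the neighbors. The Gaussian geometry forces the new sample to be almost independent of $X$, while an entropy identity forces the two to share information.

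\begin{proof}
Otherwise there is a sequence of ties with $t\to0$ and $\eta=o(t^2)$. All limits below are taken along this sequence. Put $s=t/(1+t)$ and $V=X'/(1+t)=sX+W$. Lemma~\ref{lem:tie} gives
\[
\sH(X)=1-o(1),\qquad \sI(X;V)\le(2+o(1))s,\qquad \omega(X)=o(1),\qquad \omega(W|X)=o(s).
\]
Let $n=\lfloor1/(2s)\rfloor$ and $\theta=ns$, so that $n\to\infty$ and $\theta\to1/2$. Given $X$, draw independent copies $V_1,\dots,V_n$ of $V$, and set
\[
U=(V_1,\dots,V_n),\qquad S=\sum_iV_i,\qquad R=S-\theta X.
\]
By Lemma~\ref{lem:omega}(b,c), $\omega(R|X)\le n\,\omega(W|X)=o(1)$, and hence
\begin{equation}\label{eq:hidden}
\omega(S)=o(1),\qquad \omega(X+R)=o(1).
\end{equation}

\emph{Step 1: the neighbors are dependent.} Fix $m\ge2$. Split $U$ into blocks $U_1,\dots,U_m$ of sizes $n_1,\dots,n_m$ differing by at most one, and let $S_1,\dots,S_m$ be the block sums. Lemma~\ref{lem:omega}(d) gives $\|\E[V|X]-sX\|_2=o(s)$. So for $a\ne b$,
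\[
\E\ip{S_a}{S_b}=n_an_b\,\|\E[V|X]\|_2^2=\frac1{4m^2}+o(1).
\]
Let $C_m=\sum_a\sH(U_a)-\sH(U)$ and fix $\alpha\in(0,1)$. We use subadditivity of entropy given $\alpha S+G$, followed by Lemma~\ref{lem:omega}(e) and \eqref{eq:ID}:
\begin{align*}
C_m&\ge\sum_a\sI(U_a;\alpha S+G)-\sI(U;\alpha S+G)\\
&\ge\alpha^2\sum_a\big(2\E\ip{S_a}{S}-\E|S_a|^2\big)-\alpha^2\E|S|^2-o(1)\\
&=\alpha^2\sum_{a\ne b}\E\ip{S_a}{S_b}-o(1).
\end{align*}
As $\alpha$ is arbitrary,
\begin{equation}\label{eq:Cm}
C_m\ge\frac14\Big(1-\frac1m\Big)-o(1).
\end{equation}
The $V_i$ are independent given $X$, so
\[
\sI(X;U)=\sum_a\sI(X;U_a)-C_m\le n\,\sI(X;V)-C_m\le1-C_m+o(1).
\]
As $m$ is arbitrary, we conclude that
\begin{equation}\label{eq:quarter}
\sH(X|U)\ge\tfrac14-o(1).
\end{equation}

\emph{Step 2: given the neighbors, $(1-\theta)X$ is invisible.} Lemma~\ref{lem:omega}(d) gives $\E\ip{X}{X+R}=1+o(1)$. By \eqref{eq:hidden} and Lemma~\ref{lem:omega}(e), with $T=w=X$ and $\alpha$ arbitrarily close to $1$,
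\[
\sI(X;X+R+G)\ge1-o(1).
\]
Since $\sH(X)\le1$ and $X+R=S+(1-\theta)X$, it follows that
\[
\sH\big(X\,|\,U,(1-\theta)X+G\big)\le\sH(X|X+R+G)=o(1).
\]
Now \eqref{eq:ID} and \eqref{eq:quarter} give
\begin{equation}\label{eq:half}
\omega\big((1-\theta)X|U\big)^2\le\sD\big((1-\theta)X+G|U\big)=(1-\theta)^2-\sH(X|U)+o(1)\le o(1).
\end{equation}

\emph{Step 3: resampling.} Let $\tilde X$ be an independent copy of $X$ conditionally on $U$. By \eqref{eq:half} and Lemma~\ref{lem:omega}(d),
\[
\E\ip{X}{\tilde X}=\|\E[X|U]\|_2^2=o(1).
\]
Consider the vector
\[
V^*=X+R+(1-\theta)\tilde X=S+(1-\theta)(X+\tilde X).
\]
By Lemma~\ref{lem:omega}(b,c), \eqref{eq:hidden} and \eqref{eq:half},
\[
\omega(V^*)\le\omega(X+R)+\omega\big((1-\theta)\tilde X|U,X\big)=o(1).
\]
The first expression for $V^*$ shows that $\E\ip{X}{V^*}=1+o(1)$. The second is symmetric in $X$ and $\tilde X$, so $\E\ip{\tilde X}{V^*}=1+o(1)$ as well. Lemma~\ref{lem:omega}(e), with $T=(X,\tilde X)$ and $w=X+\tilde X$, now gives $\sH(X,\tilde X)\ge2-o(1)$. Therefore
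\[
\sI(X;\tilde X)=o(1).
\]
On the other hand, take $m=2$ in Step 1. The blocks $U_1,U_2$ are independent given $X$, so Lemma~\ref{lem:copy} and \eqref{eq:Cm} give
\[
\sI(X;\tilde X)\ge\sI(U_1;U_2)=C_2\ge\tfrac18-o(1).
\]
This is a contradiction.
\end{proof}

To finish, we show that a tie at a large overlap produces one at a small overlap.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $c\le\kappa/2$. Then $r$ is regular and $3$-Lipschitz. Suppose that $\{\mathrm P_N\}$ has overlap rate function $r$ and violates \eqref{eq:KL}, and take $(X,X',Y)$, $t$ and $\delta$ from Proposition~\ref{prop:local}. Proposition~\ref{prop:chain} with $k=1$ gives
\[
0<\delta\le c\,t^2(1-t)^2,
\]
so $0<t<1$. By Lemma~\ref{lem:count}, $\sH(X,X')\le2-r(t)+o(1)$. For large $N$, the triple is therefore a $(t,\eta)$-tie with $\eta=2c\,t^2(1-t)^2$. Proposition~\ref{prop:notie} forces $t>\kappa$.

Let $k$ be the least integer for which $\tau=t^k$ is at most $\kappa$. Then $\tau>\kappa^2$ and $(k-1)(1-t)\le\log(1/\kappa)$. Setting $\ep=5(k+1)\sqrt\eta$, we have
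\begin{equation}\label{eq:eps}
\ep\le5\sqrt{2c}\,\big(2+\log(1/\kappa)\big).
\end{equation}
Let $X_0,\dots,X_k$ be the stationary reversible Markov chain whose consecutive pairs are distributed as $(X,X')$. Put $W_j=(X_j-tX_{j-1})/(1+t)$ and
\[
V=X_0+\sum_{j=1}^kW_j=\frac{X_0+X_k+(1-t)\sum_{0<j<k}X_j}{1+t}.
\]
By Lemma~\ref{lem:tie} and the Markov property, $\omega(W_j|X_0,\dots,X_{j-1})\le5\sqrt\eta$. Lemma~\ref{lem:omega} then gives $\omega(V)\le\ep$ and $\E\ip{X_0}{V}\ge1-\ep$. Since $V$ is unchanged by time reversal, $\E\ip{X_k}{V}\ge1-\ep$ as well.

Take $G$ independent of the chain, and couple $Y'\sim\gamma$ to $V+G$ so that $\|V+G-Y'\|_2\le\ep$. Then
\[
\E\ip{X_0}{Y'}\ge1-2\ep,\qquad\E\ip{X_k}{Y'}\ge1-2\ep,\qquad\sD(Y')=0.
\]
Next, $X_k-\tau X_0=(1+t)\sum_jt^{k-j}W_j$. As $k$ does not depend on $N$, Lemma~\ref{lem:omega}(d) gives
\[
\|\ip{X_0}{X_k}-\tau\|_2\le2\ep+o(1).
\]
By Lemma~\ref{lem:count},
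\[
\sH(X_0,X_k)\le2-r(\tau)+6\ep+o(1)\le\frac2{1+\tau}+c+6\ep+o(1).
\]
Thus $(X_0,X_k,Y')$ is a $(\tau,c+7\ep)$-tie for large $N$. By \eqref{eq:eps}, we can choose $c$, depending only on $\kappa$, so that $c+7\ep\le\kappa^5\le\kappa\tau^2$. This contradicts Proposition~\ref{prop:notie}.
\end{proof}

\section{Proof of Theorem \ref{thm:ends}: Two counterexamples}
Fix $1<b<2$. Both examples are indexed by $n\to\infty$, and vectors written $e_{\bullet}$ are orthonormal.

\paragraph{The endpoint $t=0$.}
Let $v$ be uniform on $\{\pm1/\sqrt n\}^n$. Independently, let $j$ be uniform on $\{1,\dots,J\}$, where $J=\lceil2^{-n}e^{2n/b}\rceil$. Set
\[
X=\tfrac12\,(v\otimes v)\ \oplus\ \tfrac{\sqrt3}{2}\,e_{v,j}.
\]
Then $\log M=2n/b+O(1)$, and distinct points have overlap $\ip{v}{v'}^2/4$. By Hoeffding's inequality,
\[
\PP[\ip{X}{X'}\ge t]\le M^{-1}+2e^{-2nt},
\]
so the prior has overlap rate function $\min\{bt,1\}$.

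Choose $\theta>1$ with $\theta^2<2/b$, and let $\lambda=2n\theta^2$. Then $\lambda/(2\log M)\to b\theta^2/2<1$. View the first block of $\sqrt\lambda X+Z$ as an $n\times n$ matrix $A$. We have
\[
\frac{A+A^\top}{\sqrt{2n}}=\theta\,vv^\top+\Xi,
\]
where $\Xi$ is a GOE matrix with off-diagonal variance $1/n$. Since $\theta>1$, the top unit eigenvector $u$ of this matrix satisfies $\ip{u}{v}^2\to1-\theta^{-2}$ in probability \cite{BGN11}. The estimator $\frac12(1-\theta^{-2})(u\otimes u)\oplus0$ therefore has limiting mean squared error $1-\frac14(1-\theta^{-2})^2<1$. So the phenomenon fails.

\paragraph{The endpoint $t=1$.}
Let $\Phi$ be the standard normal distribution function. Since $b<2$, we can fix $\theta\ge2$ so large that
\begin{equation}\label{eq:theta}
(\log2)\,\Phi(-\sqrt{b\theta})>e^{-\theta}.
\end{equation}
Let $m=\lceil n\log_2(1+e^{-\theta})\rceil$, and write $\mathrm{wt}$ for Hamming weight. A nonzero word of $\mathbb F_2^n$ lies in the kernel of a uniformly random $m\times n$ matrix with probability $2^{-m}$, and $2^{-m}(1+e^{-\theta})^n\le1$. Hence there is a linear code $C\subset\mathbb F_2^n$ with
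\[
|C|\ge2^{n-m},\qquad\sum_{z\in C}e^{-\theta\,\mathrm{wt}(z)}\le2.
\]
Let $z$ be uniform on $C$. Independently, let $j$ be uniform on $\{1,\dots,J\}$, where $J=\lceil e^{b\theta n/2}/|C|\rceil$. Set
\[
X=e_j\otimes\frac{((-1)^{z_1},\dots,(-1)^{z_n})}{\sqrt n}.
\]
Then $\log M=b\theta n/2+O(1)$. Two points have overlap at least $t>0$ only if they have the same $j$ and their words are within Hamming distance $n(1-t)/2$. Each point thus has at most $2e^{\theta n(1-t)/2}=M^{(1-t)/b+o(1)}$ such neighbors. So the prior has overlap rate function $1-(1-t)/b$.

Take $\lambda=b\theta n=2\log M+O(1)$ and $Y=\sqrt\lambda X+Z$, and write $H$ for unnormalized entropy. Given $j$, the word $z$ is sent through $n$ uses of the channel $\sigma\mapsto\sqrt{b\theta}\,\sigma+\mathcal N(0,1)$, with $\sigma=\pm1$. By symmetry, this channel has capacity $\log2-h$, where $h$ is the conditional entropy of a uniform sign given the output. When the output has the wrong sign, the true sign has posterior probability at most $1/2$. Hence $h\ge(\log2)\Phi(-\sqrt{b\theta})$. It follows that
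\[
H(X|Y)\ge H(z|Y,j)\ge\log|C|-n(\log2-h)\ge n(h-e^{-\theta})-\log2,
\]
which is of order $\log M$ by \eqref{eq:theta}. Finally,
\[
\kl{\mathrm Q_\lambda}{\mathrm Q_0}=\frac\lambda2-\log M+H(X|Y),
\]
and the left side is $\frac12$-Lipschitz in $\lambda$. So \eqref{eq:KL} fails.\qed

\section{Conclusion}
The curve $2t/(1+t)$ gives the exact obstruction to the all-or-nothing phenomenon to first order at its endpoints. Spiked matrices account for one end and high-rate codes for the other. In between, the curve can be lowered everywhere at once, and at any single point it can be lowered almost to the diagonal.

We have not described all sufficient functions, and we have not tried to compute the constant $c$, which our proof makes small. The exact order of the permissible deficit at the endpoints is also open. Our results allow deficits of order $t^2$ and $(1-t)^2$, and exclude deficits of order $t$ and $1-t$. It would be interesting to locate the critical exponents, and to know whether the right side of \eqref{eq:hier} can be improved substantially for a fixed $k\ge2$.

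\appendix
\section{Omitted proofs}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Pass to a subsequence along which $\kl{\mathrm Q_{2\log M}}{\mathrm Q_0}/\log M$ is bounded away from zero. Let $m$ and $\Sigma$ be the posterior mean and covariance. The derivative of $\MMSE(\lambda)$ is $-\E\tr\Sigma^2$ (see \cite{PP09}), and $0\le\MMSE\le1$. So there is
\[
\lambda=2L\in\big[2\log M,\ 2\log M+\sqrt{\log M}\big]
\]
at which $\E\tr\Sigma^2\le(\log M)^{-1/2}$.

For now, let $Y\sim Q$. Given $Y$, the overlap of two independent posterior samples has mean $|m|^2$ and variance
\[
v=\tr\Sigma^2+2m^\top\Sigma m\le\tr\Sigma^2+2(\tr\Sigma^2)^{1/2},
\]
so $\E v\to0$. The divergence is nondecreasing in $\lambda$, so $\E\,\ell(Y)$ is bounded away from zero. Moreover $\ell(X+G)\le1+2\max_x|\ip{x}{G}|$, and the right side is bounded in mean square by a union bound.

Along a further subsequence, $(|m|^2,\ell(Y)_+,v)$ therefore converges in law. In the limit, the second coordinate has positive mean and the third is zero. Choose a point $(t,\delta,0)$ with $\delta>0$ in the support of the limit. Every fixed ball around this point has probability bounded away from zero. If the radius tends to zero slowly enough, the ball still has probability at least $1/L$. Let $B$ be the corresponding set of observations. This gives the claims about $\ell$ and the overlap.

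Conditioning on $B$ changes the law of $(X,Y)$ by a divergence of $\log(1/Q(B))\le\log L$. After conditioning we thus have $\sD(Y-X|X)=o(1)$, and \eqref{eq:T2} gives $\E\ip{X}{Y}=1+o(1)$. Finally,
\[
\sD(Y)=\E\,\ell(Y)+L^{-1}\log(1/Q(B))=\delta+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
Part (a) is Talagrand's inequality. The inequality in (b) is the convexity of $W_2^2$, and under conditional independence the two conditional laws coincide.

Given $U$, the laws of $V+V'+G$ and $V+G$ are within $\omega(V'|U,V)$ of each other in mean square. This follows by conditioning further on $V$ and translating. The triangle inequality then gives the first part of (c).

By an optimal coupling, we can write $V+G=G'+\Delta$, where $G'\sim\gamma$ is independent of $U$ and $\|\Delta\|_2=\omega(V|U)$. Then $\E[V|U]=\E[\Delta|U]$. For a unit vector $w$ determined by $U$, both $\ip{w}{G}$ and $\ip{w}{G'}$ have mean square $1/(2L)$. This proves (d).

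Now take $U$ constant, and let $G''\sim\gamma$ be independent of everything else. The vectors
\[
\alpha(V+G)+\sqrt{1-\alpha^2}\,G''\qquad\text{and}\qquad\alpha G'+\sqrt{1-\alpha^2}\,G''
\]
have the laws of $\alpha V+G$ and $G$, and they differ by $\alpha\Delta$. This proves the second part of (c). Given $(V,G,G')$, they are Gaussian with the same covariance. Convexity of the divergence gives the standard smoothing bound (compare \cite{BGL01})
\[
\sD(\alpha V+G)\le\frac{\alpha^2}{1-\alpha^2}\,\omega(V)^2.
\]
Applying \eqref{eq:basic} with $\alpha w$ in place of $w$ proves the second inequality in (e). The first is data processing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If the four values vanish, Taylor's theorem gives $\varphi(t)\le Ct^2(1-t)^2$ for some $C>0$. Theorem~\ref{thm:lower} then applies with $\ep=c/C$.

Otherwise, since $\varphi\ge0$, there are $a>0$ and $u\in(0,1)$ such that either $\varphi(t)\ge at$ on $[0,u]$ or $\varphi(t)\ge a(1-t)$ on $[1-u,1]$. Fix $\ep>0$ and put $r=r_0-\ep\varphi$, so that $r\le1$. In the first case, for all $t\in[0,1]$,
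\[
r(t)\le t\,\max\Big\{2-\ep a,\ \frac{2}{1+u}\Big\}.
\]
In the second case, for all $t\in[0,1]$,
\[
1-r(t)\ge(1-t)\min\Big\{\frac12+\ep a,\ \frac1{2-u}\Big\}.
\]
Either way, $r$ lies below one of the functions in Theorem~\ref{thm:ends}, so it is not sufficient.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
Choose $\ep>0$ with $t_0+2\ep<1$, and an integer $k\ge1/\ep$. Let $r$ be the piecewise linear function through the points
\[
(0,0),\quad\big((t_0/2)^k,\ t_0+2\ep\big),\quad(t_0,\ t_0+2\ep),\quad(t_0+\ep,\ 1),\quad(1,1).
\]
We have $r(t)\ge2t$ for $t\le t_0/2$, and $r(t)=1$ for $t\ge t_0+\ep$. In both ranges $r(t)\ge r_0(t)$. For the remaining $t$,
\[
r(t^k)\ge t_0+2\ep\ge t+\frac1k\ge t+\frac{t(1-t)}{k+t}=\frac{(k+1)t}{k+t}.
\]
By Theorem~\ref{thm:hier}, $r$ is sufficient, and $r(t_0)=t_0+2\ep$.

Conversely, let $r$ be regular with $r(t_0)<a<t_0$. Consider the uniform prior on the vectors
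\[
\sqrt{t_0}\,e_i\oplus\sqrt{1-t_0}\,e_{i,j},\qquad i\le\lceil e^{an}\rceil,\quad j\le\lceil e^{(1-a)n}\rceil.
\]
It has overlap rate function $r$. Keeping only the first block and using \eqref{eq:ID} gives
\[
\kl{\mathrm Q_{2\log M}}{\mathrm Q_0}\ge(t_0-a-o(1))\log M.
\]
So $r$ is not sufficient.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
If $d\ge2$, then $t^{1/d}\ge\sqrt t\ge r_0(t)$, as observed in \cite{NWZ20}. If $d<2$, choose $b$ with $\max\{d,1\}<b<2$. By concavity, $t^{1/d}\le t^{1/b}\le1-(1-t)/b$, and Theorem~\ref{thm:ends} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:field}]
Write $g_i=\ip{x_i}{Z}$ with distinct unit vectors $x_i$. Let $X$ be uniform on these vectors, and take $L=\log M$. Since $r$ is regular and sufficient, \eqref{eq:KL} holds. By \eqref{eq:T2}, there is $G'\sim\gamma$ with $\|X+G-G'\|_2=o(1)$. Thus
\[
\frac{\E\max_ig_i}{\sqrt{2\log M}}=\E\max_i\ip{x_i}{G'}\ge\E\ip{X}{G'}=1-o(1).
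\]
The matching upper bound holds for every centered Gaussian field with unit variances.
\end{proof}

\section{Additional lemmas}

\begin{lemma}\label{lem:count}
Suppose that $\{\mathrm P_N\}$ has a regular overlap rate function $r$ and that $L/\log M\to1$. Then, uniformly over all random pairs $(X,X')$ of support points,
\[
\sH(X,X')\le2-\E\,r(\ip{X}{X'})+o(1).
\]
\end{lemma}
\begin{proof}
Fix $m$ and group the pairs of support points by overlap, using the cut points $1/m,2/m,\dots,1$. For $i\ge1$, at most $e^{L(2-r(i/m)+o(1))}$ pairs have overlap at least $i/m$. The lowest group has at most $M^2$ pairs. Since $r$ is uniformly continuous, $r(0)=0$ and $m$ is arbitrary,
\[
\sum_{x,x'}e^{L\,r(\ip{x}{x'})}\le e^{(2+o(1))L}.
\]
By Jensen's inequality, the logarithm of the left side is at least $L\,\sH(X,X')+L\,\E\,r(\ip{X}{X'})$.
\end{proof}

\begin{lemma}\label{lem:copy}
Let $A,B,C$ take finitely many values, with $A$ and $B$ independent given $C$. Let $\tilde C$ be an independent copy of $C$ conditionally on $(A,B)$. Then $\sI(C;\tilde C)\ge\sI(A;B)$.
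\end{lemma}
\begin{proof}
For any four such variables, expanding in entropies gives
\begin{multline*}
\sI(C;\tilde C)+\sI(A;B|C)+\sI(A;B|\tilde C)+\sI(C;\tilde C|A,B)\\
=\sH(A,C)+\sH(B,C)+\sH(A,\tilde C)+\sH(B,\tilde C)-\sH(A,B)-\sH(C,\tilde C)-\sH(A,B,C,\tilde C).
\end{multline*}
The right side is unchanged when $(A,B)$ and $(C,\tilde C)$ are exchanged, so it is at least $\sI(A;B)$. Under our hypotheses, the last three terms on the left vanish.
\end{proof}

\end{document}
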